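# On the Optimality Conditions for Discrete Sources with Feed-Forward and Channels with Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkataramanan and Pradhan gave a condition on the distortion measure under which a test channel, jointly stationary and ergodic with the source, attains the feed-forward rate-distortion function. We derive their theorem from one likelihood-ratio inequality, used twice, and the mean ergodic theorem. The proof covers every delay and every competing test channel. It applies to finite alphabets, and to countable alphabets when either the source letter or the reconstruction letter has finite entropy. An example shows that for countable alphabets the theorem is false without some such assumption. The companion theorem for channels with feedback follows under the corresponding assumption.

## I. Introduction

Directed information [4] governs both the capacity of a channel with feedback [5] and the rate-distortion function of a source with feed-forward [3], [6]. In the latter problem, the decoder learns each source symbol after a delay of $k$ steps. Both formulas involve an optimization over sequences of distributions, so it is useful to be able to certify a guess.

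For memoryless systems, one can write down the distortion or cost measures for which a given distribution is optimal [7], [8]. Venkataramanan and Pradhan extended this approach to stationary ergodic systems. Their main result, [1, Theorem 2], and its channel counterpart, [1, Theorem 4], are stated in [1] without proof. The journal version of that work is [2].

A proof has two tasks. The first is to show that the directed information density of the guessed distribution converges. This is usually obtained from the Shannon–McMillan–Breiman theorem and its causally conditioned version [3], [10], [11], whose proofs condition on the infinite past and use martingale convergence. The second is to compare the guess with competitors that need not be stationary or ergodic.

Here one elementary inequality performs both tasks, and we condition only on finitely many symbols. The only limit theorem we quote is the mean ergodic theorem: for a stationary ergodic process, the time averages of an integrable function converge in $L^1$ to its mean.

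The ingredients have precedents. Lemma 1 is the standard likelihood-ratio bound, used for instance in [11], [13]. Lemma 2 adapts to causal conditioning the Markov approximation in Gallager's proof of McMillan's theorem [12, Sec. 3.5]. The comparison step is an information-spectrum form of the classical dual bound. Naiss and Permuter [9, Theorem 6 of the arXiv version] give that bound for feed-forward at fixed block length and expected distortion. The text of [2] was not available to us, and we claim no priority for this step.

The alphabets in [1] are described only as discrete. For finite alphabets, Section II proves the theorem exactly as stated. It also covers countable alphabets under a finite-entropy assumption, which Section III shows cannot simply be dropped. Section IV treats channels. Continuous alphabets, such as that of the Gaussian illustration in [1], are not considered.

## II. Source Coding with Feed-Forward

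### A. Problem Formulation

Alphabets are finite or countable, logarithms are natural, and $t^+=\max(t,0)$. At block length $n$, the string $x^t$ consists of the $x_i$ with $1\le i\le\min(t,n)$, and may be empty.

Fix a source with distributions $p(x^n)$, a delay $k\ge1$, and uniformly bounded distortion measures $d_n(x^n,\hat x^n)\ge 0$. A *test channel* $W$ is any sequence of conditional distributions $W(\hat x^n|x^n)$. We also write $W$ for the resulting joint law, from which all conditional probabilities at block length $n$ are computed.

The chain rule, in the order $\hat x_1,\dots,\hat x_k,x_1,\hat x_{k+1},x_2,\dots$, gives

$$
B_W(x^n,\hat x^n)\triangleq\prod_{i=1}^n W(x_i|x^{i-1},\hat x^{i+k-1})
=\frac{W(x^n,\hat x^n)}{\prod_{i=1}^n W(\hat x_i|\hat x^{i-1},x^{i-k})}. \tag{1}
$$

Where the ratio is $0/0$, we use the product, with any fixed choice of conditional distributions given null events. The directed information density is

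$$
\imath_n^W=\frac1n\log\frac{B_W(x^n,\hat x^n)}{p(x^n)}. \tag{2}
$$

Its mean under $W$ is the normalized $k$-delay directed information $\frac1nI_k(\hat X^n\to X^n)$.

The limsup in probability of a sequence $A_n$ is $\inf\{\alpha:\Pr(A_n>\alpha)\to0\}$. Let $\overline I_k(W)$ and $\rho(W)$ be the limsups in probability of $\imath_n^W$ and $d_n$ under $W$. The rate-distortion formula of [3] is

$$
R_{ff}(D)=\inf_{W:\ \rho(W)\le D}\overline I_k(W). \tag{3}
$$

The question in [1] is when a given test channel attains this infimum. We therefore take (3) as the definition, and use no coding theorem.

### B. The Optimality Condition

**Theorem 1** ([1, Theorem 2]). *Let $P$ be a test channel under which $(X_i,\hat X_i)$ is stationary and ergodic. Assume that $H(X_1)<\infty$ or $H(\hat X_1)<\infty$, as is automatic when either alphabet is finite. Suppose that, for some $c>0$, some function $d_0$ and all large $n$,*

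$$
d_n(x^n,\hat x^n)=-\frac cn\log B_P(x^n,\hat x^n)+d_0(x^n)\qquad\text{whenever } p(x^n)>0. \tag{4}
$$

*Then $P$ attains the infimum in (3) at $D=\rho(P)$, and*

$$
R_{ff}(D)=\overline I_k(P)=\lim_{n\to\infty}\tfrac1n I_k(\hat X^n\to X^n).
$$

### C. Proof of the Optimality Condition

**Lemma 1.** *Let $U_1,F_1,\dots,U_n,F_n$ be discrete random variables with law $W$, such that $F_{i+1}$ determines $(F_i,U_i)$. For any conditional distributions $q_i(u|f)$, the variable*

$$
Z=\frac1n\sum_{i=1}^n\log\frac{q_i(U_i|F_i)}{W(U_i|F_i)}
$$

*satisfies $EZ^+\le 1/n$.*

*Proof.* Given $F_i$, the $i$th ratio has mean at most $\sum_u q_i(u|F_i)=1$, and the earlier ratios are constants. Averaging out the ratios from last to first gives $Ee^{nZ}\le1$. Now use $t^+\le e^t$. ∎

**Lemma 2.** *Let $(U_i,V_i)$ be a discrete stationary ergodic process with law $P$ and $H(U_1)<\infty$. For each $s\in\mathbb Z\cup\{\pm\infty\}$,*

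$$
L_n^s(U|V)\triangleq-\frac1n\sum_{i=1}^n\log P(U_i|U^{i-1},V^{i+s})
$$

*converges in $L^1$ to a finite constant.*

*Proof.* Write $L_n$ for this average and $F_i=(U^{i-1},V^{i+s})$. Extend the process to all integer times. For $m\ge1$, put

$$
G_i^m=\big(U_{i-m},\dots,U_{i-1};\ V_{i-m},\dots,V_{i+\min(s,m)}\big),\qquad h_m=H(U_0|G_0^m),
$$

and let $h=\inf_m h_m$. Since $G_i^n$ determines $F_i$, we have $H(U_i|F_i)\ge h_n$. Hence $EL_n\ge h$.

Fix $m$. For $m<i\le n-m$, the variable $F_i$ determines $G_i^m$, so we may take $q_i(\cdot|F_i)=P(\cdot|G_i^m)$. For the other indices, let $q_i$ be the law of $U_1$. Put $S_n=-\frac1n\sum_i\log q_i(U_i|F_i)$.

The other indices contribute at most $2mH(U_1)/n$ to $S_n$ in $L^1$. So $S_n\to h_m$ in $L^1$ by the mean ergodic theorem. Lemma 1, with $Z=L_n-S_n$, gives

$$
E(L_n-h)^+\le \frac1n+E|S_n-h_m|+(h_m-h).
$$

Letting $n\to\infty$ and then taking the infimum over $m$ shows that $E(L_n-h)^+\to0$. Because $EL_n\ge h$, it follows that $E|L_n-h|\le2E(L_n-h)^+\to0$. ∎

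*Proof of Theorem 1.* The two expressions in (1) give, $P$-almost surely,

$$
\imath_n^P=L_n^{-\infty}(X|\hat X)-L_n^{k-1}(X|\hat X)=L_n^{-k}(\hat X|X)-L_n^{\infty}(\hat X|X). \tag{5}
$$

Lemma 2 applies to at least one of these differences. Thus $\imath_n^P$ converges in $L^1(P)$ to a constant $I$, and $I=\overline I_k(P)=\lim\frac1nI_k(\hat X^n\to X^n)$.

Rescale the distortion so that $c=1$. Condition (4) then says that

$$
b_n\triangleq d_n+\imath_n^P\quad\text{is a function of }x^n\text{ alone.}
$$

Take any $W$ with $\rho(W)\le D$, any real $R>\overline I_k(W)$, and any $\gamma>0$. Apply Lemma 1 with $U_i=X_i$, $F_i=(X^{i-1},\hat X^{i+k-1})$, and $q_i$ the factors of $B_P$. It gives $E_W(\imath_n^P-\imath_n^W)^+\le1/n$. So, with $W$-probability tending to one,

$$
b_n=d_n+\imath_n^W+(\imath_n^P-\imath_n^W)\le D+R+\gamma.
$$

But $b_n$ depends only on the source, so it has the same law under $P$ as under $W$. Therefore, with $P$-probability tending to one,

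$$
d_n=b_n-\imath_n^P\le D+R-I+2\gamma.
$$

Since $D=\rho(P)$, this forces $R\ge I-2\gamma$. As $R$ and $\gamma$ were arbitrary, $\overline I_k(W)\ge I$. ∎

*Remark.* Stationarity, ergodicity and finite entropy served only to make $\imath_n^P$ converge. Any $P$ satisfying (4) is therefore optimal if its density converges in probability to a finite constant. Also, equality in (4) is needed only on the support of $P$. Elsewhere "$\ge$" suffices: with $b_n=d_0-\frac1n\log p$, the step under $W$ uses only $b_n\le d_n+\imath_n^P$.

## III. Example

This section is not needed for the proof above. It shows that Theorem 1 does not extend to arbitrary countable alphabets. For an earlier failure of a generalized Shannon–McMillan theorem, see Kieffer [14].

**Proposition 1.** *For $k=1$, there are a stationary ergodic pair $P$ on countable alphabets and distortion measures $0\le d_n\le12$ satisfying (4), such that $R_{ff}(\rho(P))=0<\overline I_1(P)$.*

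*Proof.* We construct a pair whose density is bounded but oscillates.

*The source.* By Bertrand's postulate, choose primes $\ell_1<M_1<\ell_2<M_2<\cdots$ with $2^{\ell_j}<M_j<2^{\ell_j+1}$. For each $j$, take a de Bruijn cycle: a cyclic word over $M_j$ letters in which each ordered pair occurs exactly once as consecutive letters. Insert $\ell_j-1$ blanks after each letter, repeat periodically, and shift by a uniform phase, independently for each $j$. Call the result *track $j$*.

Let $X_i$ list the entries of all tracks at time $i$. Since $\sum_j1/\ell_j<\infty$, almost surely only finitely many entries are nonblank. The alphabet is thus countable.

*The reconstruction.* A *noisy copy* of a letter keeps it with probability $1/2$, and otherwise redraws it uniformly from its alphabet. Make one independent noisy copy of every letter occurrence on every track. Independently, draw i.i.d. labels with $\Pr(J_i=j)=2^{-j}$.

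If $J_i=j$, let the *hint* $T_i$ be a fresh noisy copy of the unique letter of the noisy track $j$ in the time interval $[i+\ell_j,i+2\ell_j)$. Set $\hat X_i=(J_i,T_i)$. Every $\hat x^n$ has positive probability given any $x^n$ with $p(x^n)>0$.

The periods $\ell_jM_j^2$ are pairwise coprime, so the phases form an ergodic rotation. The pair $(X,\hat X)$ is a stationary function of this rotation and an independent i.i.d. sequence. It is therefore stationary and ergodic.

*The density.* The labels are independent of the source. Given the labels, the tracks with their own hints are independent. Hence $P(X_i|X^{i-1},\hat X^i)/P(X_i|X^{i-1})$ is a product with one factor for each track.

Fix a track and drop the index $j$. Let $\tau\in\{1,\dots,\ell\}$ be the first positive time at which it shows a letter. Let $a_1,a_2,a_3$ be its letters at times $\tau,\tau+\ell,\tau+2\ell$, and let $z_2,z_3$ be the noisy copies of $a_2,a_3$. The triple $(\tau,a_1,a_2)$ is uniform and determines the phase.

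Up to time $\tau$, the track's hints are noisy copies of $z_2$, which is independent of $(\tau,a_1)$. Its factor is therefore $1$ at these times. After time $\tau$, its past determines its next entry, except at time $\tau+\ell$. So its only nontrivial factor is

$$
r=M\cdot P(a_2|\tau,a_1,\mathcal H),
$$

where $\mathcal H$ consists of the labels and this track's hints up to time $\tau+\ell$. Thus

$$
\imath_n^P=\frac1n\sum_{j:\ \tau_j+\ell_j\le n}\log r_j. \tag{6}
$$

*A uniform bound.* The likelihood of $(z_2,z_3)$ given $(\tau,a_1,a_2)$ lies in $[(2M)^{-2},1]$. By Bayes' rule, $M\cdot P(a_2|\tau,a_1,z_2,z_3)\ge(2M)^{-2}$. Since $\mathcal H$ is generated from $(\tau,z_2,z_3)$ by independent randomness, $r$ is an average of such quantities.

Hence $(2M)^{-2}\le r\le M$, and $|\log r|\le3\ell$. Using $\ell_{j+1}>2^{\ell_j}\ge2\ell_j$, we obtain

$$
|\imath_n^P|\le K_n\triangleq\frac3n\sum_{j:\ \ell_j<n}\ell_j\le6,\qquad K_{\ell_j}\to0. \tag{7}
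$$

*A positive rate.* At $n=2\ell_j$, the sum (6) runs over tracks $1,\dots,j$. Each term has mean $I(a_2;\mathcal H|\tau,a_1)\ge0$.

Label $j$ fails to occur in $\{1,\dots,\tau_j\}$ with probability $E(1-2^{-j})^{\tau_j}\le2^j/\ell_j\to0$. When it does occur, the first such hint equals $a_2$ with probability at least $1/4$. Fano's inequality gives

$$
E\log r_j\ge\left(\tfrac14-o(1)\right)\log M_j-\log 2.
$$

Since $\log M_j>\ell_j\log2$ and $\imath_n^P$ is bounded, $\overline I_1(P)\ge\limsup_n E\imath_n^P\ge\frac18\log2$.

*The distortion.* Put $d_n=12-K_n-\imath_n^P$ when $p(x^n)>0$, and $d_n=0$ otherwise. This satisfies (4) with $c=1$. By (7), $0\le d_n\le12$, and $d_{\ell_j}\to12$ uniformly on the support of $P$. Hence $\rho(P)=12$. A constant reconstruction meets this distortion at rate zero. ∎

## IV. Channel Coding with Feedback

Consider a discrete channel $P^{ch}(y_i|x^i,y^{i-1})$ with cost measures $c_n(x^n,y^n)$. An input distribution $W$ with feedback delay $k$ is a sequence of kernels $W(x_i|x^{i-1},y^{i-k})$. It induces a joint law, and the density

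$$
\jmath_n^W=\frac1n\log\frac{\prod_{i=1}^nP^{ch}(y_i|x^i,y^{i-1})}{W(y^n)}.
$$

Let $\underline I(W)=\sup\{\alpha:W(\jmath_n^W<\alpha)\to0\}$, and let $\rho(W)$ be the limsup in probability of $c_n$ under $W$. The capacity formula of [5], in the form used in [1], is

$$
C_{fb}(C)=\sup_{W:\ \rho(W)\le C}\underline I(W). \tag{8}
$$

**Theorem 2** ([1, Theorem 4]). *Let $P$ be an input distribution under which $(X_i,Y_i)$ is stationary and ergodic, with $H(X_1)<\infty$ or $H(Y_1)<\infty$. Suppose that $c_n=\lambda\jmath_n^P+d_0$ for constants $\lambda>0$ and $d_0$, and all large $n$. Then $P$ attains the supremum in (8) at $C=\rho(P)$.*

*Proof.* Under $P$, the density $\jmath_n^P$ is (2) with delay $1$ and with $(Y,X)$ in place of $(X,\hat X)$. By (5) and Lemma 2, it converges in $L^1$ to a constant $I$. So $\underline I(P)=I$ and $C=\lambda I+d_0$.

Let $\rho(W)\le C$ and $\gamma>0$. Then $\jmath_n^P\le I+\gamma$ with $W$-probability tending to one. Lemma 1, with $U_i=Y_i$, $F_i=Y^{i-1}$ and $q_i=P(y_i|y^{i-1})$, gives $E_W(\jmath_n^W-\jmath_n^P)^+\le1/n$. Hence $\underline I(W)\le I+2\gamma$, and $\gamma$ is arbitrary. ∎

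*Remark.* The entropy assumption cannot be dropped here either. View the pair of Section III as a channel from $\hat X$ to $X$ with feedback delay $1$. Place beside it a binary symmetric channel whose crossover probability $\epsilon$ satisfies $0<\log\frac{1-\epsilon}{\epsilon}<\frac18\log2$. Let $P$ drive the latter with independent, identically distributed biased bits, and take $c_n=\jmath_n^P+7$.

Then $\rho(P)\ge7+\frac18\log2$. By (7), $\underline I(P)$ is strictly below the capacity of the binary channel. Now send a constant symbol with label $1$ on the first channel, and fair bits on the second. In (6), $r_j=1$ for all $j\ge2$, so this input meets the cost constraint. It attains the capacity of the binary channel, so $P$ is not optimal.
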